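# Universality of the Delay Function in Stochastic Queueing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a queueing network with static randomized routing, the delay function maps the routing probabilities to the steady-state mean backlog. Methods that minimize this function need some assumption about its shape, usually convexity. We ask which shapes can occur, and show that all of them can. For any fixed number $K\ge2$ of paths, every continuous function on the simplex is, up to additive constants, a uniform limit of delay functions of acyclic first-in-first-out networks. One Bernoulli source and two types of links, deterministic and bursty, suffice. Consequently, two paths can produce any number of local minima at prescribed locations and depths, and minimum delay routing is NP-hard even when all distributions are known. We also determine exactly when the topology of an acyclic network forces convexity: the paths must share an initial segment, possibly empty, and be link-disjoint afterwards.**

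## I. Introduction

Minimum delay routing asks how a source should split its traffic among several paths. In the classical formulation of Cantor and Gerla [1] and Gallager [2], the objective is a sum of known convex functions of the link loads, so local search finds the optimum.

Fu and Modiano [3] pointed out that in a stochastic queueing network the objective depends on the full service distributions and is rarely known. They proposed to learn this *delay function* from observed queue lengths, and proved that their gradient sampling algorithm converges when the function is convex. Convexity was known for parallel queues [4] and for a single queue with general input [5]. It is stated for link-disjoint paths in [3], where it is also conjectured for general networks.

Treating the delay function as an unknown raises a more basic question: *which functions can it be?* Even without convexity, one might expect first-in-first-out (FIFO) queues to impose some useful structure, such as unimodality, or a number of local minima bounded in terms of the number of paths.

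A small example shows what overlapping paths can do. A burst of unit mass crosses a link of rate one, with the fraction $r_1$ routed on path 1 at its front. Path 1 is then held back for a time $\theta\le1$, and both paths cross a second link of rate one. The second link starts at time $\min(r_1,\theta)$ and works without a pause. The average delay is therefore $\frac12+\min(r_1,\theta)$, which is concave in $r_1$.

In this paper, we develop this example into a universality theorem (Theorem 1). For every $K\ge2$, every continuous function $f$ of the routing vector and every $\varepsilon>0$, some acyclic network with $K$ paths has a delay function within $\varepsilon$ of $f$ plus a constant. The constant is large in our construction, but it affects neither minimizers, nor finite differences, nor the regret defined in [3]. The construction also shows that the optimal static policy is NP-hard to compute.

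We then classify the acyclic path systems whose delay function is convex for all distributions (Theorem 2). The convexity statement of [3] extends to paths with a common initial segment. On *every* other path system the conjecture fails, even when only two links ever hold a packet.

Our question is modeled on the Sonnenschein–Mantel–Debreu theorem on excess demand functions [6], and the classification is in the spirit of Milchtaich's characterization of networks free of Braess's paradox [7]. The closest negative results we know concern deterministic, time-dependent traffic. There, FIFO constraints make the feasible set non-convex [8] and make access control hard [9]. In our setting the feasible set is a simplex, the policy is static, and the inputs are i.i.d. The positive half of Theorem 2 uses a standard supermodularity argument, close to those in [5] and [10].

Section II fixes the model. Section III describes the construction, and Section IV analyzes it. Section V contains the classification, and Section VI concludes.

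## II. Model and Problem Formulation

### A. Network Model

We use the model of [3] on an acyclic directed graph, with a given list of distinct source–destination paths $\mathcal P_1,\dots,\mathcal P_K$. In slot $t$, $a(t)$ packets arrive at the source and link $e$ offers service $c_e(t)$. These are mutually independent i.i.d. sequences of bounded nonnegative integers, with means $\lambda$ and $\mu_e$.

A routing vector $\boldsymbol r$ lies in the simplex $\Delta=\{\boldsymbol r\ge0:\sum_kr_k=1\}$. A packet takes path $\mathcal P_k$ with probability $r_k$, and is then said to have *class* $k$. If $a_e(t)$ packets reach link $e$ in slot $t$, then
$$Q_e(t+1)=[Q_e(t)+a_e(t)-c_e(t)]^+ .$$

Links are FIFO. Packets arriving together from one link keep their order, and ties between different incoming links are broken by a fixed rule. The order of external arrivals does not depend on their classes. The delay of a packet at a link is its departure slot minus its arrival slot.

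Two details of the model admit two readings, and our theorems hold for both.

- The path may be drawn once per packet or once per slot. All our examples have $a(t)\le1$, so the two readings agree on them.
- A packet served in slot $t$ may reach the next link in slot $t$ or in slot $t+1$. We work with same-slot forwarding, and state the changes needed for next-slot forwarding.

### B. Problem Formulation

If the load of every link is below its mean service, the network has a stationary regime, obtained by applying the construction of Loynes [11] link by link. The *delay function* is
$$D(\boldsymbol r)=\mathbb E\Big[\sum_eQ_e(0)\Big]$$
in that regime. All networks that we construct have $\mu_e>\lambda$ for every link, so $D$ is defined on all of $\Delta$.

**Definition 1 (Realizability).** *A function $f:\Delta\to\mathbb R$ is realizable if for every $\varepsilon>0$ there are an acyclic network with $K$ paths and a constant $C$ such that $|D(\boldsymbol r)-C-f(\boldsymbol r)|\le\varepsilon$ for all $\boldsymbol r\in\Delta$.*

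Our problem is to determine the realizable functions.

## III. The Construction

### A. Overview

Fix a class $k$, weights $v_j\in[0,1]$ for $j\ne k$, and a threshold $z\in[0,1]$. Put $V=\sum_{j\ne k}v_jr_j$ and define the *basic function*
$$F_{k,v,z}(\boldsymbol r)=(1-r_k)(V-z)^+-(V+r_k-z)^+. \tag{1}$$
For $K=k=2$ and $v=0$, this is the concave function of Section I, up to a constant.

The network first gathers the arrivals into large, widely spaced batches, whose class proportions are close to $\boldsymbol r$. Each batch then crosses a series of modules. A module delays the batch by a constant plus a multiple of one basic function, and these delays add. We will show that nonnegative combinations of basic functions, together with affine functions, approximate every continuous function.

### B. Details of the Network

The input is an integer $J\ge1$ and a function
$$\Phi(\boldsymbol r)=\sum_{k=1}^K\beta_kr_k+\sum_{i=1}^IF_i(\boldsymbol r), \tag{2}$$
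where $I\ge1$, $\beta_k\ge0$, and each $F_i$ is a basic function with all $v_j<1$. The network will approximate $\Phi/J$. It has two integer parameters $m\ge n\ge2$, and we put $N=nm$.

We use three components.

- A *$q$-gate* is a bursty link. It is *open*, with service $N$, with probability $q$, and otherwise has service $0$.
- A *line of length $L$* is a series of $L$ gates with $q=1/2$.
- A *wire* has constant service equal to $K$ times the largest possible value of $a(t)$ or of the service of any non-wire link. It never holds a packet.

Consider a basic function $F_{k,v,z}$ and put $w_j=1-v_j$. To describe its module, renumber the classes so that $k=K$ and $0<w_1\le\dots\le w_{K-1}\le1$. The module has five stages.

1. **Collect.** All classes cross one $n^{-2}$-gate.
2. **Sort.** Class $j$ crosses its own line of length $j\lceil\sqrt n\rceil$.
3. **Weigh.** There are links $g_1,\dots,g_{K-1}$ in series. Link $g_j$ has constant service $\lceil m/w_j\rceil$ and is used by classes $j,\dots,K$.
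4. **Hold.** Classes $1,\dots,K-1$ cross a common line of length $\lfloor(1-z)n\rfloor$.
5. **Merge.** All classes cross one link of constant service $m$.

The *core* consists of the modules for $F_1,\dots,F_I$ in series, after which each class $k$ crosses its own line of length $\lfloor\beta_kn\rfloor$. Before the core, all classes cross an *entry link* $h$, which is a $p$-gate. The arrivals are Bernoulli with mean $\lambda$, where
$$p=\frac1{JnN},\qquad \lambda=(1-N^{-2})\,pN. \tag{3}$$

To obtain a graph, list these links in the order described and give each its own endpoints. Join two links by one wire whenever some class uses them consecutively, and attach the source and the destination by wires. The graph is acyclic, and $\mu_e>\lambda$ for every link.

For next-slot forwarding, subdivide the wires so that the $i$-th listed link is hop $2i$ of every path that uses it. Shifting each service sequence by its hop number then turns one convention into the other, without changing $D$.

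*1) Choice of Parameters:* The parameter $n$ is the time scale of stages 3–5, and a large $n$ makes the lines nearly deterministic. Increasing $m$ makes the batches larger and rarer without slowing their passage through the core. We will choose $n$ first and $m$ second. Let $\kappa$ be the probability that all gates of the core are open in a given slot. It is positive and does not depend on $m$.

## IV. Theoretical Analysis

In this section, $c_0$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute.

### A. Preliminaries

The first lemma compares a network with a single queue.

**Lemma 1.** *Suppose that in slot $t$ at most $b(t)$ packets enter an acyclic network and every link offers service at least $\sigma(t)$. Then the total backlog satisfies $Z(t+1)\le[Z(t)+b(t)-\sigma(t)]^+$.*

*Proof.* If $Z(t+1)>0$, take the last link $e$ in a topological order with $Q_e(t+1)>0$. It served at least $\sigma(t)$ packets in slot $t$. All later links end the slot empty, so these packets left the network. □

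Suppose that the pairs $(b(t),\sigma(t))$ are bounded and i.i.d., with $\mathbb Eb<\mathbb E\sigma$. Iterating the lemma bounds the stationary backlog by that of the stationary single queue with arrivals $b$ and service $\sigma$. That queue has finite mean and empties infinitely often.

The second lemma shows that the basic functions suffice. The difficulty is that delays can be added but not subtracted.

**Lemma 2.** *Let $\mathcal C$ be the uniform closure of the set of functions $A+\sum_i\alpha_iF_i$, where $A$ is affine, the $F_i$ are basic, and $\alpha_i\ge0$. Then $\mathcal C$ contains every continuous function on $\Delta$.*

*Proof.* The set $\mathcal C$ is a closed convex cone. Hence $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a closed linear space, and it contains the affine functions. We use the following observation.

$(*)$ If a finite sum of members of $\mathcal C$ lies in $\mathcal L$, then so does each summand.

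Indeed, the negative of one summand is the negative of the sum plus the other summands.

Since $0\le V\le V+r_k\le1$, for every integer $\ell\ge2$ we have
$$G_\ell:=\ell(\ell-1)\int_0^1z^{\ell-2}F_{k,v,z}\,dz=(1-r_k)V^\ell-(V+r_k)^\ell\in\mathcal C. \tag{4}$$
Taking $v=0$ gives $-r_k^\ell\in\mathcal C$.

*Degree two.* We have $F_{k,v,0}=-r_kV-r_k$, so $-r_kr_j\in\mathcal C$ for $j\ne k$. Expanding $-(\sum_kr_k)^2=-1$ and applying $(*)$ puts every quadratic monomial in $\mathcal L$.

*Degree three.* Now (4) with $\ell=2$ gives $-r_kV^2\in\mathcal C$. In particular, $\mathcal C$ contains $-r_kr_j^2$ and $-r_k(1-r_k)^2$. On $\Delta$,
$$\sum_kr_k^3+2\sum_k\sum_{j\ne k}r_kr_j^2+\sum_kr_k(1-r_k)^2=1,$$
so $(*)$ gives $r_kr_j^2\in\mathcal L$. For distinct $i,j,k$, the choice $V=r_i+r_j$ then gives $-r_ir_jr_k\in\mathcal C$. Expanding $-(\sum_kr_k)^3=-1$ puts every cubic monomial in $\mathcal L$.

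*Higher degrees.* The function $G_2$ has degree at most three, so $G_2\in\mathcal L$. For $\ell\ge2$,
$$\frac{G_2}2=\frac{G_\ell}{\ell(\ell-1)}+\int_0^1(1-z^{\ell-2})F_{k,v,z}\,dz .$$
Both terms on the right lie in $\mathcal C$, so $G_\ell\in\mathcal L$ by $(*)$.

Suppose that $\mathcal L$ contains all polynomials of degree at most $\ell$. By (4), $r_kV^\ell\in\mathcal L$ for every $v\in[0,1]^{K-1}$. This expression is a polynomial in $v$, so its coefficients lie in $\mathcal L$. Thus $\mathcal L$ contains $r_k$ times every monomial of degree $\ell$ in the variables $r_j$, $j\ne k$.

On $\Delta$, any polynomial $P$ of degree at most $\ell$ can be written in those variables without raising its degree. Hence $r_kP\in\mathcal L$ for every $k$, and $\mathcal L$ contains all polynomials of degree at most $\ell+1$. Induction and the Weierstrass theorem complete the proof. □

### B. Delay of the Constructed Network

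We first follow a single batch.

**Lemma 3.** *Let $m\ge n\ge(c_0K)^4$. Suppose that $N$ packets enter the empty core in one slot, in any order, and that no others enter. Let $\boldsymbol x\in\Delta$ be their class proportions. Their average delay has expectation*
$$C_1+n\Phi(\boldsymbol x)+O(K^2I^2n^{3/4}),$$
*where $C_1$ depends only on the core.*

*Proof.* At most $N$ packets are present, so an open gate releases all its packets. The arrival time of a packet at a gate is independent of that gate's service. Its delay at a $q$-gate is therefore geometric with mean $(1-q)/q$, independently of everything upstream. In particular, its delay in a line of length $L$ is a sum of $L$ independent geometric variables, with total mean $L$ and variance $2L$.

The collecting gates thus contribute $I(n^2-1)$, and the final lines contribute $n\sum_k\beta_kx_k+O(1)$. It remains to treat stages 2–5 of each module.

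*Step 1: a likely event.* Suppose that the whole batch leaves the collecting gate of a module in one slot, which we call slot $0$. Call the module *good* if:

- (a) each class is delayed in its sorting line by an amount that differs from the length of the line by less than $\lceil\sqrt n\rceil/2$;
- (b) a packet entering the holding line in any of the slots $0,\dots,3n$ would have a delay within $n^{3/4}$ of the length of that line;
- (c) the collecting gate of the next module, if there is one, is closed in slots $0,\dots,3n$.

These events concern links downstream of the module's collecting gate. Their services are independent of the position of slot $0$ and of the goodness of earlier modules.

By Chebyshev's inequality, (a) fails with probability $O(K^2/\sqrt n)$. By a Chernoff bound and a union bound, (b) fails with probability $O(ne^{-\Omega(\sqrt n)})$. Event (c) fails with probability $O(1/n)$.

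*Step 2: the weighing stage of a good module.* Consider a link of constant service $c$ whose $i$-th arrival occurs in slot $t_i$. Its $i$-th departure occurs in slot
$$\max_{i'\le i}\big(t_{i'}+\lfloor(i-i')/c\rfloor\big).$$
Measure time in units of $n$ slots and rank in units of $N$ packets, and let $t(y)$ be the arrival time of rank $y$. If $c=\lceil m/w\rceil$ with $w\le1$, then, because $m\ge n$, rank $y$ departs at time
$$\max_{y'\le y}\,[\,t(y')+w(y-y')\,]+O(1/n). \tag{5}$$
This expression is monotone in the arrival times and does not amplify uniform errors in them. In Steps 2 and 3, all times are correct up to $O(Kn^{-1/4})$.

Use the module's numbering of the classes. Put $X_j=\sum_{i\le j}x_i$, $W_j=\sum_{i\le j}w_ix_i$ and $w_0=0$. By (a), the packets reach $g_1$ in class order, at time $0$. Rank them in this order.

We claim that a packet of rank $y>X_{j-1}$ leaves $g_j$ at time
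$$W_{j-1}+w_j(y-X_{j-1}). \tag{6}$$
By induction, it reaches $g_j$ at time $W_{j-1}+w_{j-1}(y-X_{j-1})$. Since $w_j\ge w_{j-1}$, the maximum in (5) is attained at the first packet to use $g_j$. This gives (6).

*Step 3: the merging stage of a good module.* Put $\theta=1-z$ and $u=W_{K-1}$, and note that $u\le1-x_K$. By (6) and (b), the merging link receives two streams:

- classes $1,\dots,K-1$, with mass $1-x_K$ and starting time $\theta$;
- class $K$, with mass $x_K$ and starting time $u$.

Since all $w_j\le1$, the packet at position $y$ within either stream arrives between $0$ and $y$ time units after the start of that stream. By monotonicity, the ordered departure times lie between those of two extreme cases. In the first, each stream arrives all at once. In the second, each arrives at rate exactly one.

The two extreme cases have the same departure times. In both, the link works at rate one from the earlier starting time, and pauses only if it finishes the earlier stream before the later one starts.

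If $\theta\le u$, there is no pause, because $u\le1-x_K$. If $\theta>u$, there is a pause of length $(\theta-u-x_K)^+$, which delays a mass $1-x_K$. The average departure time is therefore
$$\tfrac12+\min(\theta,u)+(1-x_K)(\theta-u-x_K)^+=\tfrac32-z+F_{K,v,z}(\boldsymbol x), \tag{7}$$
where we used $u=1-x_K-V(\boldsymbol x)$. The formula also holds when one stream is empty.

The last packet leaves by time $2+O(Kn^{-1/4})\le3$. By (c), the whole batch then leaves the next collecting gate in one slot, so the argument applies to the next module.

*Step 4: the exceptional event.* The batch leaves the first collecting gate in one slot. Hence all modules are good, except on an event of probability $O(IK^2/\sqrt n)$.

On every sample path, a packet waits at most $n$ slots at each deterministic link. Its delay in stages 2–5 of a module therefore has $L^2$ norm $O(Kn)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(K^2I^{1/2}n^{3/4})$ slots per module. Summing (7) over the modules proves the lemma. □

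We next pass from one batch to the steady state.

**Proposition 1.** *Let $n\ge(c_0K)^4$ and $m\ge n/\kappa$. The delay function of the network of Section III is continuous on $\Delta$, and there is a constant $C$ such that, for all $\boldsymbol r\in\Delta$,*
$$\Big|D(\boldsymbol r)-C-\frac{\Phi(\boldsymbol r)}J\Big|\le\frac{c_0K^2I^2}{n^{1/4}}+\frac{(n/\kappa)^{c_0}}{\sqrt m}. \tag{8}$$

*Proof.* The queue length at the entry link $h$ does not depend on the classes, so $\mathbb EQ_h$ is a finite constant. For the same reason, the packets leaving $h$ have i.i.d. classes with law $\boldsymbol r$, independent of their departure slots and of the services in the core.

Call a slot an *epoch* if $h$ is open in it. Let $Y$ be the stationary solution of
$$Y(t+1)=[Y(t)+\zeta(t)]^+,$$
where
$$\zeta(t)=n\,\mathbf 1\{t\text{ is an epoch}\}-\mathbf 1\{\text{all core gates are open in slot }t\}.$$
The mean of $\zeta(t)$ is $pn-\kappa\le-\kappa/2$. By Lemma 1, the backlog $Z$ of the core satisfies $Z\le mY$.

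Given all arrivals and services, $Z(0)$ depends only on the classes of the finitely many packets released since $Y$ was last zero. Its conditional mean is thus a polynomial in $\boldsymbol r$, bounded by $mY(0)$. Dominated convergence shows that $D$ is continuous.

Write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on an epoch in slot $0$. Let $B$ be the number of packets that $h$ releases in that slot, and let $S$ be the sum of their delays in the core. By Little's law,
$$D(\boldsymbol r)=\mathbb EQ_h+p\,\mathbb E_0S. \tag{9}$$
Flow conservation gives $p\,\mathbb E_0B=\lambda$. By (3), $\mathbb E_0[N-B]=1/N$, and so $\mathbb P_0(B<N)\le1/N$.

Let $R=\min\{t\ge1:Y(t)=0\}$. If $R>t$, then $\zeta(s)+\dots+\zeta(t-1)>0$ for some $s\le0$. Under $\mathbb P_0$, the increments are independent and lie in $[-1,n]$, and all except $\zeta(0)$ have mean at most $-\kappa/2$.

By Hoeffding's inequality, such a sum with $L+1$ terms is positive with probability at most $\exp(-\kappa^2L/(8(n+1)^2))$ once $L\ge4n/\kappa$. Summing over $L\ge t-1$ bounds $\mathbb P_0(R>t)$ and gives
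$$\mathbb E_0R^2\le(n/\kappa)^{O(1)}. \tag{10}$$

If $B<N$, pad the batch to size $N$ with packets whose classes are drawn independently from $\boldsymbol r$. Let $S^\circ$ be the total delay that the resulting batch would have alone in the core, under the same services. Lemma 1 applies to this system too, so both $S$ and $S^\circ$ lie in $[0,NR]$.

The two are equal unless $B<N$, or $Y(0)>0$, or there is an epoch in slots $1,\dots,R-1$. The second event has probability at most $pn/\kappa$, by flow conservation for $Y$. The third has probability at most $p\,\mathbb E_0R$, because $\{R>t\}$ is determined before slot $t$. Since $p\le1/N\le1/m$, the Cauchy–Schwarz inequality and (10) give
$$p\,\big|\mathbb E_0S-\mathbb E_0S^\circ\big|\le pN\,(n/\kappa)^{O(1)}m^{-1/2}. \tag{11}$$

Let $\boldsymbol x$ be the class proportions of the padded batch. A basic function is Lipschitz in $x_k$ and $V(\boldsymbol x)$, and each of these is an average of $N$ i.i.d. variables in $[0,1]$. Hence $\mathbb E_0\Phi(\boldsymbol x)=\Phi(\boldsymbol r)+O(I/\sqrt N)$. By Lemma 3,
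$$p\,\mathbb E_0S^\circ=pN\big[C_1+n\Phi(\boldsymbol r)+O(K^2I^2n^{3/4})\big].$$
As $pN=1/(Jn)$, combining this with (9) and (11) proves (8). □

**Remark:** The entry link is heavily loaded, but its only purpose is to form batches. If paths are drawn per packet, we may delete it and let $a(t)=N$ with probability $p$, and $a(t)=0$ otherwise. The same proof applies with $B=N$, and every link then has utilization at most $1/m$.

### C. Universality of the Delay Function

**Theorem 1.** *For every $K\ge2$, every continuous function on $\Delta$ is realizable. The networks can be chosen to have Bernoulli arrivals, only deterministic links and gates, and a continuous delay function.*

Theorem 1 leaves no weaker shape condition to fall back on. Suppose that a property holds for all delay functions and is preserved by uniform limits and by adding constants. Then it holds for all continuous functions. This excludes quasi-convexity, for example, as well as convexity up to any fixed additive error. We record two further consequences.

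**Corollary 1.** *Let $K\ge2$ and $\varepsilon>0$. Given distinct points $\boldsymbol r^1,\dots,\boldsymbol r^M\in\Delta$ and reals $y_1,\dots,y_M$, there are a network with $K$ paths and a constant $C$ with the following property. For each $i$, the delay function has a local minimum within distance $\varepsilon$ of $\boldsymbol r^i$, with value within $\varepsilon$ of $C+y_i$.*

**Corollary 2.** *Suppose that an acyclic network, its paths and all its distributions are given, with numbers written in binary. It is NP-hard to find a routing vector $\boldsymbol r$ with $D(\boldsymbol r)\le\min_\Delta D+1$, even when $\mu_e>\lambda$ for every link.*

*1) Proof of Theorem 1:* By Lemma 2, a continuous $f$ is within $\varepsilon/4$ of some $A+\sum_i\alpha_iF_i$. At a further cost of $\varepsilon/4$, we may assume that all $v_j<1$ and that all $\alpha_i$ are positive integer multiples of $1/J$, for some integer $J$.

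Repeat $F_i$ exactly $J\alpha_i$ times. Since $\sum_kr_k=1$, we can write $JA$ as a constant plus $\sum_k\beta_kr_k$ with $\beta_k\ge0$. Thus $f$ is within $\varepsilon/2$ of a constant plus $\Phi/J$, with $\Phi$ as in (2). Choose $n$, and then $m$, so that each term on the right of (8) is at most $\varepsilon/4$. □

*2) Proof of Corollary 1:* Take disjoint closed balls in $\Delta$ of radius $\rho\le\varepsilon$ around the given points. Choose a continuous $f$ that equals $y_i+3\varepsilon\|\boldsymbol r-\boldsymbol r^i\|/\rho$ on ball $i$, and apply Theorem 1.

The function $D-C-y_i$ is at least $-\varepsilon$ on ball $i$. It is at most $\varepsilon$ at the center and at least $2\varepsilon$ at distance $\rho$. Its minimum over the ball is therefore a local minimum of the required kind. □

*3) Proof of Corollary 2:* Let $H$ be the adjacency matrix of a graph on $K$ vertices with clique number $\omega$. The Motzkin–Straus theorem [12] states that
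$$\max_{\boldsymbol r\in\Delta}\boldsymbol r^{\top}H\boldsymbol r=1-1/\omega .$$

For each $k$, take $8K^2$ copies of the basic function with $z=0$ and $v_j=H_{kj}/2$. With $\beta=0$, this gives
$$\Phi(\boldsymbol r)=-4K^2\,\boldsymbol r^{\top}H\boldsymbol r-8K^2 .$$
Take $J=1$. The bound in (8) is at most $1/2$ for suitable $n=K^{O(1)}$ and $m=(n/\kappa)^{O(1)}$. The number of links and $\log(1/\kappa)$ are polynomial in $K$, so the network can be written down in polynomial time.

If $D(\boldsymbol r)\le\min D+1$, then $\Phi(\boldsymbol r)\le\min\Phi+2$. Hence
$$1-\frac1\omega-\frac1{2K^2}\le\boldsymbol r^{\top}H\boldsymbol r\le1-\frac1\omega .$$
The possible values of $1-1/\omega$ are more than $1/K^2$ apart, so $\boldsymbol r$ determines $\omega$. □

## V. Topologies That Force Convexity

The networks of Theorem 1 are large. We now fix the paths and ask whether they alone guarantee convexity. The *trunk* of a path system is the longest initial segment common to all its paths, and may be empty. The system is a *broom* if no link outside the trunk lies on two paths.

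**Theorem 2.** *For a path system in an acyclic graph, the delay function is convex on its domain for all arrival and service distributions if and only if the system is a broom. For any other system, convexity fails in an example where $a(t)\equiv1$, all $\mu_e>1$, and at most two links ever hold a packet.*

Say that two paths *merge* at a link if both contain it but reach it by different routes. The proof treats three exhaustive scenarios. In the last two, unnamed links are wires and unnamed paths have probability zero.

### A. Scenario I: Brooms

The trunk's backlog, and the slot in which each packet leaves the trunk, do not depend on $\boldsymbol r$. It suffices to show that the mean backlog on the rest of $\mathcal P_k$ is convex in $r_k$. This branch is a series of links $e_1,\dots,e_L$.

Condition on all arrivals and services, and start the branch empty at time $-T$. Iterating the queue recursion gives its backlog at time $0$:
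$$Z_T=\max_{-T\le s\le0}[A(s)-S(s)].$$
Here $A(s)$ counts the packets entering the branch in slots $s,\dots,-1$, and
$$S(s)=\min_{s=t_0\le\dots\le t_L=0}\ \sum_{i=1}^L\sum_{t=t_{i-1}}^{t_i-1}c_{e_i}(t).$$

Let $\xi_i$ indicate that the $i$-th routing decision, for a packet or for a slot, chose path $k$. Then $A(s)=\sum_i\xi_ib_i(s)$, where $b_i(s)$ counts the packets governed by that decision that leave the trunk in slots $s,\dots,-1$. Each $b_i$ is nonincreasing in $s$, and only finitely many are nonzero.

Fix all indicators except $\xi_i$ and $\xi_j$, and write $Z^{00},Z^{10},Z^{01},Z^{11}$ for the four values of $Z_T$. Let $s$ attain $Z^{10}$ and let $s'$ attain $Z^{01}$. By symmetry, assume $s\le s'$. Then
$$Z^{11}-Z^{10}\ge b_j(s)\ge b_j(s')\ge Z^{01}-Z^{00}.$$

The second derivative in $r_k$ of the conditional mean of $Z_T$ is the sum, over ordered pairs $i\ne j$, of the expectations of $Z^{11}-Z^{10}-Z^{01}+Z^{00}$. It is therefore nonnegative. Removing the conditioning and letting $T\to\infty$ preserves convexity, by monotone convergence. Next-slot forwarding only shifts the service sequences.

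### B. Scenario II: Two Paths Merge

Let $\mathcal P_1$ and $\mathcal P_2$ merge at $g$. Let $e$ be the link that $\mathcal P_1$ takes where the two paths first separate. Then $e$ precedes $g$ on $\mathcal P_1$, and $e\notin\mathcal P_2$.

Let $q$ be small and put $\delta=q^{3/2}$. Link $e$ has service $0$ with probability $q$ and $2$ otherwise. Link $g$ has service $2$ with probability $\delta$ and $1$ otherwise. Write $D(x)$ for the delay function at $(r_1,r_2)=(x,1-x)$. Clearly $D(0)=0$.

The total backlog $Z=Q_e+Q_g$ satisfies
$$Z(t+1)=\max\{Q_e(t+1),\,Z(t)+1-c_g(t)\}.$$
Let $B(s)$ count the slots among $s,\dots,-1$ in which $c_g=2$. In steady state,
$$Z(0)=\sup_{s\le0}\,[Q_e(s)-B(s)]. \tag{12}$$

Look backwards from time $0$. If a slot with a class-1 arrival and $c_e=0$ is met no later than the first slot with $c_g=2$, then $Z(0)\ge1$. Hence
$$D(1/2)\ge\frac{q/2}{q/2+\delta}=1-O(\sqrt q).$$

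For an upper bound, (12) gives $Z(0)\le1+\sum_{s\le0}(Q_e(s)-1-B(s))^+$. The processes $B$ and $Q_e$ are independent. For each $j\ge0$, the expected number of $s$ with $B(s)=j$ is $1/\delta$. At $x=1$, the queue $Q_e$ is geometric with ratio $q/(1-q)$. Therefore
$$D(1)\le1+\frac{\mathbb E[Q_e(Q_e-1)]}{2\delta}=1+O(\sqrt q).$$
For small $q$, we obtain $D(1/2)>\frac12(D(0)+D(1))$.

Under next-slot forwarding, the same example works if the two paths reach $g$ in equally many hops. Otherwise, make $e$ a wire. Then $D(0)=D(1)=0$, while $D(1/2)>0$ because two packets can reach $g$ in the same slot.

### C. Scenario III: No Paths Merge, and the System Is Not a Broom

Some link $e$ outside the trunk lies on two paths, say $\mathcal P_1$ and $\mathcal P_2$. All paths through $e$ agree up to $e$, so some path $\mathcal P_3$ avoids $e$. Since $\mathcal P_1\ne\mathcal P_2$, some link $g$ after $e$ on $\mathcal P_1$ is not on $\mathcal P_2$. It is not on $\mathcal P_3$ either, as no paths merge. The forwarding convention only shifts the service sequences of $e$ and $g$.

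Give $e$ and $g$ the same service law. With probability $1/L$ the link *flushes*, offering service $M$. Otherwise its service is Bernoulli with mean $1/4$. Write $D(x)$ for the delay function at
$$(r_1,r_2,r_3)=\big(\tfrac14,\ x-\tfrac14,\ 1-x\big),\qquad \tfrac12\le x\le1 .$$
We first compute with $M=\infty$.

Let $\alpha(t)$ be the number of slots completed at time $t$ since the last flush of $e$. Let $\tau$ be the corresponding number for $g$ at time $0$. Put $T=\tau+\alpha(-\tau)$, so that $\mathbb ET=O(L)$.

Consider four counts: the class-1 arrivals, the arrivals to $e$, and the Bernoulli services of $e$ and of $g$, which we draw in every slot. Let $\eta$ be the largest deviation of any of these counts from its mean over a subinterval of $[-T,0]$. Conditioning on the flush times and applying Doob's inequality gives $\mathbb E\eta=O(\sqrt L)$.

For $-\tau\le t\le0$, the queue recursion gives
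$$Q_e(t)=(x-\tfrac14)\alpha(t)+O(\eta).$$
By FIFO, link $e$ holds exactly the packets that reached it during some interval ending at $t$. Its class-1 content is therefore
$$Q_e^1(t)=\frac{Q_e(t)}{4x}+O(\eta).$$

The input to $g$ in slots $s,\dots,-1$ equals the class-1 arrivals in those slots plus $Q_e^1(s)-Q_e^1(0)$. The class-1 arrivals and the Bernoulli service of $g$ have the same rate, so
$$Q_g(0)=\max_{-\tau\le s\le0}\,[Q_e^1(s)-Q_e^1(0)]+O(\eta).$$
Taking expectations yields
$$D(x)=\Big(x-\frac14\Big)(L-1)+\Big(\frac14-\frac1{16x}\Big)\gamma+O(\sqrt L), \tag{13}$$
where $\gamma=\mathbb E\max_{-\tau\le s\le0}[\alpha(s)-\alpha(0)]$ does not depend on $x$.

The maximum defining $\gamma$ is nonnegative. It is at least $L$ if $g$ has no flush in the last $L$ slots, while $e$ has one in those slots and none in the preceding $2L$. This event has probability bounded away from zero, so $\gamma=\Omega(L)$. By (13),
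$$D(\tfrac34)-\tfrac12\big(D(\tfrac12)+D(1)\big)=\frac{\gamma}{96}+O(\sqrt L)>0 \tag{14}$$
for large $L$.

Fix such an $L$. It remains to make the services bounded. For every $M\ge2L^2$, including $M=\infty$, Lemma 1 bounds the backlog by one and the same stable queue. That queue has one arrival per slot, and service $2L^2$ whenever both links flush.

Once $M$ exceeds the time since that queue was last empty, the backlog at time $0$ equals its value for $M=\infty$. By dominated convergence, the strict inequality in (14) holds for all large finite $M$. This completes the proof of Theorem 2. □

## VI. Conclusion

We showed that the delay functions of acyclic FIFO networks are dense among the continuous functions, modulo constants, for every number of paths $K\ge2$. Local minima can be placed at will, and the optimal static policy is NP-hard to find even with full knowledge of the network. Among acyclic path systems, the topology guarantees convexity exactly for brooms.

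The additive constant in Theorem 1 is much larger than the function being realized, so the theorem concerns differences of delays and not their ratios. We leave open which functions are uniform limits of positive multiples of delay functions, with no constant subtracted.
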